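# Safe Learning of Environments with Coloured Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can learn the covariance of its process noise from its own trajectory and tighten its safety constraints by a multiple $\rho$ of the learned standard deviation. The usual guarantees for this rule assume independent noise, although noise that stands for unmodelled effects is seldom independent. We ask what remains when the noise is an arbitrary stationary Gaussian sequence in $\mathbb R^n$, with no bound on its covariance or its correlation time. The covariance then cannot be estimated at any uniform rate. We show that safety can nevertheless be guaranteed at every time $t\ge n+4$, with an explicit $\rho$ that depends only on $n$, $t$ and the risk level $\delta$. After a number of steps of order $n^2+\log(1/\delta)$, the smallest valid $\rho^2$ is of order $n^2+\log(1/\delta)$, compared with $n+\log(1/\delta)$ for independent noise. In high dimension, at a fixed risk level and for $t\gg n^2$, the smallest valid $\rho$ is $(1+o(1))n$. Every $\rho<n$ can fail with probability arbitrarily close to one. The guarantee extends to unknown means and to noisy state measurements. It does not extend to stationary noise that merely has Gaussian marginals.

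## I. Introduction

A safety filter changes a nominal control input as little as possible while keeping the next state in a safe set. Farokhi, Leong, Shames and Zamani [1] proposed a filter that learns the process noise as it runs. It protects against all noise values in an ellipsoid shaped by the empirical covariance. They suggest that unmodelled dynamics and model mismatch be absorbed into this noise. Their analysis assumes that successive noise values are independent, whereas wind, currents and unmodelled filters have memory of unknown length.

This leads to the question studied here. *Can a learned ellipsoid guarantee safety when nothing is known about the colour of the noise, and how large must it be?*

One might expect a negative answer. A trajectory shorter than the correlation time contains about one independent sample, so its empirical covariance is far from the true one. However, safety only requires the next noise value to lie in the ellipsoid. The correlation that spoils the estimate also ties the next value to the past. We show that, for Gaussian noise, the second effect always compensates for the first, at the price of replacing $n$ by $n^2$.

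*Related Work:* For independent Gaussian samples, exact prediction ellipsoids follow from Hotelling's distribution [2]. Estimated Gaussian moments are used for safe planning in [1], [3]. Chebyshev inequalities with estimated moments [4], [5] remove the Gaussian assumption and have been applied in control [6], but they still use independent samples.

For dependent data, the conformal ellipsoids of [7] have coverage bounds under mixing conditions. The bounds in [8] on the empirical covariance of a causal Gaussian process involve the law of that process. Adaptive conformal inference [9] controls a long-run frequency of errors, and the log-determinant argument of [10] controls a sum of leverages over time. Neither bounds the risk at a given time. We know of no earlier guarantee for the empirical-covariance ellipsoid that is uniform over all stationary Gaussian sequences.

Our proof draws on three existing ideas. The first is to reduce a general scalar spectrum to a few frequencies, as Avron et al. [11] do for ridge leverage functions. The second is the endpoint inequality for exponential sums, studied by Halász, Kós, Denisov and Erdélyi; see [12], where it is suggested that polynomials are extremal. We need a discrete form with the polynomial constant. It serves only as a tool, and we prove it in Appendix A without claiming priority. The third is to integrate over a Gaussian direction, as in the method of mixtures [13] and in [14].

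*Contributions:* Theorem III.4 bounds the moments of the empirical Mahalanobis distance of the next noise value, uniformly over all stationary Gaussian sequences. The main difficulty is to pass from one direction to all directions without a bound on any condition number. We do this by comparing tilted Gaussian measures along rays. Theorem III.5 converts the moment bound into a safety guarantee. Theorem III.6 gives a lower bound, and Theorem III.7 combines the two to determine the optimal radius. Theorems III.8 and III.9 treat noisy measurements and unknown means. Theorem IV.1 shows that joint Gaussianity cannot be weakened to Gaussian marginals.

*Notations:* The $i$-th row of a matrix $H$ is $H^i$. We write $|a|$ for the Euclidean norm and $\|X\|_\alpha=(\mathbb E|X|^\alpha)^{1/\alpha}$ for a random variable $X$. The symbol $\xi$ denotes a standard normal variable, and $z_\delta$ is defined by $\mathbb P\{\xi>z_\delta\}=\delta$. Throughout, $\delta\in(0,1)$ and $L=\log(1/\delta)$.

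## II. Safe Learning in the Presence of Coloured Uncertainties

The system and its safety constraints are

$$x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad H_{t+1}x_{t+1}\le h_{t+1},\tag{1}$$

where $x_t\in\mathbb R^n$ and $f,g$ are known. The constraints may have any number of rows and may depend on everything observed up to time $t$. Such dependence arises, for example, when obstacles are replaced by half-spaces facing the current position.

**Assumption II.1.** The sequence $(w_k)_{k\ge0}$ is jointly Gaussian and stationary.

The law of the noise is otherwise unknown. It may be degenerate or non-ergodic. Until Section III-D its mean is zero.

At time $t$, the values $w_0,\dots,w_{t-1}$ are known from the states and inputs. Put

$$S_t=\sum_{k=0}^{t-1}w_kw_k^\top,\qquad \widehat\Sigma_w=S_t/t .$$

Given a nominal input $\bar u_t$, a distance $\mathbf d$ and a *radius* $\rho\ge0$, the filter of [1] solves

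$$\begin{aligned}u_t=\arg\min_u\ &\mathbf d(u,\bar u_t)\\ \text{s.t. }\ &H_{t+1}(f(x_t)+g(x_t)u)\le h_{t+1}-e_{t+1},\\ &e^i_{t+1}=\rho\,\big|\widehat\Sigma_w^{1/2}(H^i_{t+1})^\top\big| .\end{aligned}\tag{2}$$

We say that the filter *fails* at time $t$ if (2) is feasible and the resulting state violates $H_{t+1}x_{t+1}\le h_{t+1}$. A radius is *valid* if the probability of failure is at most $\delta$ for all systems, constraints and nominal inputs, and all noise satisfying Assumption II.1. Let $\rho_t^\star(n,\delta)$ be the infimum of the valid radii.

To allow singular matrices, define the *leverage*

$$\ell(w,S)=\sup_{a\in\mathbb R^n}\{2a^\top w-a^\top Sa\}\in[0,\infty],\qquad \ell_t=\ell(w_t,S_t).$$

It equals $w^\top S^{-1}w$ when $S\succ0$. It is lower semicontinuous, and $\ell(Mw,MSM^\top)=\ell(w,S)$ for invertible $M$.

**Lemma II.1.** If $\ell_t\le\rho^2/t$, the filter does not fail at time $t$.

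*Proof.* Optimizing over multiples of a vector $a$ gives $(a^\top w_t)^2\le\ell_t\,a^\top S_ta\le\rho^2a^\top\widehat\Sigma_wa$. Taking $a=(H^i_{t+1})^\top$ gives $H^i_{t+1}w_t\le e^i_{t+1}$ for every $i$. ∎

## III. Stationary Gaussian Uncertainties

### A. Zero Mean Uncertainties

For integers $s\ge m\ge1$, define

$$\Gamma_{s,m}=\frac{(s+m)!\,(s-m)!}{(s!)^2}=\prod_{i=0}^{m-1}\Big(1+\frac m{s-i}\Big).\tag{3}$$

This quantity decreases in $s$, increases in $m$, and satisfies

$$1+\frac{m^2}{s}\le\Gamma_{s,m}\le\exp\Big(\frac{m^2}{s-m+1}\Big).\tag{4}$$

We need three preliminary results. In the first, $\|Q\|^2$ is the sum of the squared moduli of the coefficients of a polynomial $Q$.

**Lemma III.1.** Let $P$ be a monic complex polynomial of degree $m\ge1$ with all zeros on the unit circle. For $t\ge m$,

$$E_t(P):=\min\{\|Q\|^2:\ Q\text{ monic},\ \deg Q=t,\ P\text{ divides }Q\}\le\Gamma_{t,m}.$$

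Equality holds for $P(z)=(z-1)^m$.

*Proof.* See Appendix A. ∎

Next, let $(y_k)$ be a scalar zero mean stationary Gaussian sequence. Let $R_j$ be the covariance matrix of $(y_0,\dots,y_{j-1})$, and suppose that every $R_j$ is positive definite. For $r>0$, put

$$D_j(r)=\det(I+r^2R_j),\qquad \tau(r)=\frac{D_{t+1}(r)}{D_t(r)}-1.\tag{5}$$

Let $(\epsilon_k)$ be independent standard white noise. Then $D_{j+1}(r)/D_j(r)$ is the conditional variance of $ry_j+\epsilon_j$ given the $j$ preceding values of that sequence.

**Lemma III.2.** Let $1\le m\le s<t$. There is an $r_0>0$ such that, for all $r>0$,

$$(1+\tau(r))^{t-s}\le\Gamma_{s,m}^{\,t-s}\,\Psi(r),\qquad \Psi(r)\ge1,$$

where

$$\Psi(r)=(2m+3)\times\begin{cases}1,&r\le r_0,\\[2pt] (r_0/r)^{2m}\,D_t(r)/D_t(r_0),&r>r_0.\end{cases}$$

*Proof.* Let $\sigma_i(R)$ be the sum of the principal $i\times i$ minors of $R$, with $\sigma_0=1$. Thus $D_j(r)=\sum_i\sigma_i(R_j)r^{2i}$. We first show that

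$$\sigma_i(R_{j+1})\le\Gamma_{j,i}\,\sigma_i(R_j),\qquad 1\le i\le j.\tag{6}$$

Let $\mu$ be the spectral measure of $y$ on the unit circle. For points $\zeta_1,\dots,\zeta_i$ on the circle, put $b_k=(\zeta_1^k,\dots,\zeta_i^k)^\top$ and $G_j=\sum_{k<j}b_kb_k^*$. Applying Andréief's identity to each principal minor and summing by the Cauchy–Binet formula gives

$$\sigma_i(R_j)=\frac1{i!}\int\det G_j\ d\mu(\zeta_1)\cdots d\mu(\zeta_i).$$

If two points coincide, $\det G_j=\det G_{j+1}=0$. Otherwise,

$$\frac{\det G_{j+1}}{\det G_j}=1+b_j^*G_j^{-1}b_j=1+\min\Big\{\sum_{k<j}|c_k|^2:\ b_j=\sum_{k<j}c_kb_k\Big\}.\tag{7}$$

The constraint says that $z^j-\sum_kc_kz^k$ vanishes at each $\zeta_l$. Hence (7) equals $E_j(\prod_l(z-\zeta_l))$, and Lemma III.1 proves (6).

By stationarity, the conditional variance $D_{j+1}/D_j$ is nonincreasing in $j$. Write $\sigma_i=\sigma_i(R_t)$. Keeping only the terms $i\le m$ in $D_s$ and iterating (6), we get

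$$(1+\tau(r))^{t-s}\le\frac{D_t(r)}{D_s(r)}\le\Gamma_{s,m}^{\,t-s}\,\frac{D_t(r)}{\sum_{i\le m}\sigma_ir^{2i}}.\tag{8}$$

The last fraction is at least one. It remains to bound it by $\Psi(r)$.

Choose $r_0^2=\sigma_m/\sigma_{m+1}$ and put $\pi_i=\sigma_ir_0^{2i}$. By Newton's inequalities, $(i+1)\sigma_{i+1}/\sigma_i$ is nonincreasing in $i$. Therefore $\pi_i\le\pi_m=\pi_{m+1}$ for $i\le m$, and $\pi_{i+1}\le\frac{m+1}{m+2}\pi_i$ for $i>m$. It follows that

$$\sum_{i>m}\pi_i\le(m+2)\pi_m,\qquad D_t(r_0)\le(2m+3)\pi_m .$$

For $r\le r_0$, the last fraction in (8) is at most $1+\sum_{i>m}\pi_i/\pi_m\le m+3$. For $r>r_0$, its denominator is at least

$$\pi_m(r/r_0)^{2m}\ge\frac{D_t(r_0)}{2m+3}\,(r/r_0)^{2m}.$$

This proves both cases. ∎

**Lemma III.3.** Let $J$ be the Euclidean norm of a finite vector of real polynomials of degree at most $n$ in jointly Gaussian variables. Then $\|J\|_\alpha\le(e^2(\alpha-1))^{n/2}\|J\|_1$ for $\alpha\ge2$. Moreover, for integers $j\ge0$ and $\eta>0$,

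$$\big(\mathbb E|\xi|^{2j(1+\eta)}\big)^{1/(1+\eta)}\le(1+2\eta)^j\,\mathbb E\xi^{2j}.$$

*Proof.* Both are standard consequences of hypercontractivity; see Appendix B. ∎

For $t\ge n+4$, call a pair $(\eta,s)$ *admissible* if $0<\eta\le1/(2n)$ and $s$ is an integer with $n+1\le s\le t-3$. For such a pair, define

$$q=\Big\lfloor\frac{t-s}{2+2\eta}\Big\rfloor\ge1,\qquad K=2(n+1)\sqrt{2n+5}\,\Big(\frac{e^2}{\eta}\Big)^{n/2}.$$

The following is our main estimate.

**Theorem III.4.** For every zero mean stationary Gaussian sequence in $\mathbb R^n$, every $t\ge n+4$ and every admissible pair,

$$\mathbb E\Big\{\Big(1+\frac{\ell_t}{1+2\eta}\Big)^{q}\Big\}\le K\,\Gamma_{s,n+1}^{\,q}.\tag{9}$$

*Proof.* Put $m=n+1$ and $p=1+\eta$.

*Step 1: Removing degeneracy.* Adding $\varepsilon$ times independent standard white noise preserves the hypotheses. If (9) holds for every $\varepsilon>0$, it holds for $\varepsilon=0$ by lower semicontinuity and Fatou's lemma. We may therefore assume that all finite blocks of the sequence have nonsingular covariance. In particular, $S_t\succ0$ almost surely.

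*Step 2: Integrating over a direction.* Let $J=\sqrt{\det S_t}$. For $a\in\mathbb R^n$ and integers $j\ge0$, define

$$\nu_j(a)=\frac{\mathbb E\{J\,(a^\top w_t)^{2j}\,e^{-a^\top S_ta/2}\}}{(2\pi)^{n/2}\,\mathbb E\xi^{2j}} .$$

For a fixed realization of the noise, $(2\pi)^{-n/2}Je^{-a^\top S_ta/2}$ is the density in $a$ of $\mathcal N(0,S_t^{-1})$. Under this density, $a^\top w_t$ is normal with variance $\ell_t$. Tonelli's theorem gives

$$\int\nu_j(a)\,da=\mathbb E\,\ell_t^{\,j}.$$

Thus $\nu_0$ is a probability density, and the left side of (9) equals $\int F(a)\,da$, where

$$F=\sum_{j=0}^q\binom qj(1+2\eta)^{-j}\nu_j .$$

We compare the integrals of $F$ and $\nu_0$ on each ray from the origin.

*Step 3: Comparing two points of a ray.* Fix a unit vector $\theta$. Define $D_t$ and $\tau$ by (5) for the scalar sequence $y_k=\theta^\top w_k$. Let $\mathbb E_r$ be expectation under the law obtained by weighting the law of the noise by

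$$D_t(r)^{1/2}\exp(-r^2\theta^\top S_t\theta/2).$$

This is the conditional law of the noise given $ry_k+\epsilon_k=0$ for all $k<t$. It is Gaussian with mean zero. Under it, $Y=ry_t$ has variance $\tau(r)$.

Let $0<r'\le r$ and $Z=\exp(-(r^2-r'^2)\theta^\top S_t\theta/2)$. Since $Z^p\le Z$, Hölder's inequality gives

$$\frac{\nu_j(r\theta)}{\nu_0(r'\theta)}=\frac{\mathbb E_{r'}\{JY^{2j}Z\}}{\mathbb E_{r'}J\cdot\mathbb E\xi^{2j}}\le\frac{(\mathbb E_{r'}J^{\alpha})^{1/\alpha}}{\mathbb E_{r'}J}\cdot\frac{(\mathbb E_{r'}\{|Y|^{2jp}Z\})^{1/p}}{\mathbb E\xi^{2j}},\tag{10}$$

where $\alpha=1+1/\eta$.

By the Cauchy–Binet formula, $J$ is the norm of the vector of $n\times n$ minors of $[w_0\ \cdots\ w_{t-1}]$. Lemma III.3 holds under every Gaussian law. It therefore bounds the first factor in (10) by $C=(e^2/\eta)^{n/2}$, however strong the weighting is.

For the second factor,

$$\mathbb E_{r'}\{|Y|^{2jp}Z\}=\Big(\frac{D_t(r')}{D_t(r)}\Big)^{1/2}\mathbb E_r|Y|^{2jp}=\Big(\frac{D_t(r')}{D_t(r)}\Big)^{1/2}\tau(r)^{jp}\,\mathbb E|\xi|^{2jp}.$$

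Using the second part of Lemma III.3 and summing over $j$, we obtain

$$F(r\theta)\le C\,\nu_0(r'\theta)\Big(\frac{D_t(r')}{D_t(r)}\Big)^{1/(2p)}(1+\tau(r))^q.\tag{11}$$

*Step 4: Integrating along the ray.* Take $r_0$ and $\Psi$ from Lemma III.2. Since $q/(t-s)\le1/(2p)$ and $\Psi\ge1$,

$$(1+\tau(r))^q\le\Gamma_{s,m}^{\,q}\,\Psi(r)^{1/(2p)}.$$

Insert this into (11) with $r'=\min\{r,r_0\}$. The determinants cancel. With $C'=C\sqrt{2m+3}\,\Gamma_{s,m}^{\,q}$, we are left with

$$F(r\theta)\le C'\times\begin{cases}\nu_0(r\theta),&r\le r_0,\\ \nu_0(r_0\theta)\,(r_0/r)^{m/p},&r>r_0.\end{cases}$$

Admissibility gives $m-pn\ge1/2$, so $m/p>n$. Also, $\nu_0(r\theta)$ is nonincreasing in $r$ by its definition. Hence

$$\int_{r_0}^\infty\nu_0(r_0\theta)\Big(\frac{r_0}{r}\Big)^{m/p}r^{n-1}dr=\frac{\nu_0(r_0\theta)\,r_0^n}{m/p-n}\le\frac n{m/p-n}\int_0^{r_0}\nu_0(r\theta)r^{n-1}dr .$$

Since $1+n/(m/p-n)=m/(m-pn)\le2m$, it follows that

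$$\int_0^\infty F(r\theta)r^{n-1}dr\le2mC'\int_0^\infty\nu_0(r\theta)r^{n-1}dr .$$

This holds for every $\theta$. Integrating over the unit sphere gives $\int F\le2mC'=K\Gamma_{s,n+1}^{\,q}$. ∎

Now define the radius

$$\rho_t(n,\delta)^2=\inf_{(\eta,s)\text{ admissible}}(1+2\eta)\,t\,\Big[\Gamma_{s,n+1}\Big(\frac K\delta\Big)^{1/q}-1\Big].\tag{12}$$

It can be computed offline and involves no property of the noise.

**Theorem III.5.** Let Assumption II.1 hold, with zero mean, and let $t\ge n+4$. Then the filter (2) with any $\rho\ge\rho_t(n,\delta)$ fails at time $t$ with probability at most $\delta$.

*Proof.* For each admissible pair, (9) and Markov's inequality show that $t\ell_t$ exceeds the corresponding expression in (12) with probability at most $\delta$. Passing to the infimum along a decreasing sequence gives $\mathbb P\{t\ell_t>\rho_t(n,\delta)^2\}\le\delta$. Apply Lemma II.1. ∎

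**Remark III.1 (Constraints with fixed directions).** If the rows of $H_{t+1}$ lie in a fixed subspace of dimension $d$, the theorem can be applied to the projected noise, and $\rho_t(d,\delta)$ suffices. If $H_{t+1}$ is deterministic and has $N$ rows, $\rho_t(1,\delta/N)$ suffices by a union bound.

**Remark III.2 (Safety at all times).** Using the level $\delta/(t(t+1))$ at time $t$ bounds by $\delta$ the probability that the filter fails at any time $t\ge n+4$.

### B. The Optimal Radius

The quadratic dependence on $n$ in (4) and (12) cannot be avoided. It is forced by smooth noise with independent coordinates and a single constraint.

**Theorem III.6.** Let $t\ge n$ and $\rho^2<t(\Gamma_{t,n}-1)$. Let the noise be zero mean Gaussian with

$$\mathbb E\{w_kw_l^\top\}=e^{-\varepsilon^2(k-l)^2/2}I .$$

There are a system and a half-space constraint, determined by the past, for which the probability of failure at time $t$ tends to one as $\varepsilon\to0$. Moreover, for every $\delta$,

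$$\rho_t^\star(n,\delta)^2\ge t(\Gamma_{t,n}-1)\ge n^2,\qquad \rho_t^\star(n,\delta)\ge z_\delta.\tag{13}$$

*Proof.* Realize the noise as $w_k=X(\varepsilon k)$, where

$$X(x)=e^{-x^2/2}\sum_{j\ge0}\gamma_j\frac{x^j}{\sqrt{j!}}$$

and the vectors $\gamma_j\sim\mathcal N(0,I)$ are independent. Define

$$M_\varepsilon=\operatorname{diag}\big(\sqrt{j!}\,\varepsilon^{-j}\big)_{j=0}^{n-1}\,[\gamma_0\ \cdots\ \gamma_{n-1}]^{-1}.$$

Almost surely, as $\varepsilon\to0$,

$$M_\varepsilon w_k\to b_k:=(1,k,\dots,k^{n-1})^\top,\qquad 0\le k\le t.\tag{14}$$

The matrix $V=\sum_{k<t}b_kb_k^\top$ is invertible. The relation $b_t=\sum_{k<t}c_kb_k$ holds exactly when $(z-1)^n$ divides $z^t-\sum_kc_kz^k$. The minimum-norm formula in (7) and the equality case of Lemma III.1 therefore give $b_t^\top V^{-1}b_t=\Gamma_{t,n}-1$.

Fix real coefficients with $b_t=\sum_{k<t}c_kb_k$, and put $\widehat w=\sum_{k<t}c_kw_k$. Take $f=0$, $g=I$, $\bar u_t=0$, the Euclidean distance, and

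$$H_{t+1}=\widehat w^\top S_t^{-1},\qquad h_{t+1}=0 .$$

Almost surely, (2) is feasible and its constraint is active. The filter thus fails exactly when $\rho$ is smaller than

$$\frac{H_{t+1}w_t}{|\widehat\Sigma_w^{1/2}H_{t+1}^\top|}=\sqrt t\,\frac{\widehat w^\top S_t^{-1}w_t}{\sqrt{\widehat w^\top S_t^{-1}\widehat w}}.\tag{15}$$

This ratio is unchanged when every $w_k$ is multiplied by $M_\varepsilon$. By (14), it converges almost surely to $\sqrt{t\,b_t^\top V^{-1}b_t}>\rho$. This proves the first assertion and, with (4), the first part of (13).

For the second part, use standard white noise and $H_{t+1}=(1,0,\dots,0)$ in the same system. Let $\widehat\sigma^2$ be the first diagonal entry of $\widehat\Sigma_w$ and let $T(x)=\mathbb P\{\xi>x\}$. The function $T$ is convex and decreasing on $[0,\infty)$, and $\mathbb E\widehat\sigma\le1$. The failure probability is therefore $\mathbb E\,T(\rho\widehat\sigma)\ge T(\rho)$. ∎

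We can now compare the upper and lower bounds.

**Theorem III.7.** The optimal radius has the following properties.

(i) There are absolute constants $c_1,c_2>0$ such that, whenever $t\ge20(n^2+L)$,

$$c_1(n^2+L)\le\rho_t^\star(n,\delta)^2\le c_2(n^2+L).$$

(ii) As $n+L\to\infty$,

$$\max\{n,z_\delta\}\le\liminf_{t\to\infty}\rho_t^\star\le\limsup_{t\to\infty}\rho_t^\star\le(1+o(1))\big(n+\sqrt{2L}\big).$$

(iii) If $n\to\infty$ and $L=o(n^2)$, then, uniformly over $t\ge2n$,

$$\log\Big(1+\frac{\rho_t^\star(n,\delta)^2}{t}\Big)=(1+o(1))\log\frac{(t+n)!\,(t-n)!}{(t!)^2}.$$

In particular, $\rho_t^\star=(1+o(1))n$ if also $t/n^2\to\infty$.

All three statements remain true with the explicit radius $\rho_t$ in place of $\rho_t^\star$.

*Proof.* The lower bounds follow from (13) and the fact that $z_\delta^2\sim2L$ as $\delta\to0$. Since $\rho_t^\star\le\rho_t$, it suffices to bound (12) from above.

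(i) Take $\eta=1/(2n)$ and $s=\lceil t/2\rceil$. Then $s-n\ge t/4$ and $q\ge\lfloor t/6\rfloor\ge t/8$. By (4),

$$\rho_t^2\le2t\Big[\exp\Big(\frac{4(n+1)^2+8\log(K/\delta)}{t}\Big)-1\Big].$$

Since $\log K=O(n\log(n+1))$, the exponent is $O((n^2+L)/t)$ and is bounded. This proves (i).

(ii) Fix $\beta\in(0,1)$ and take $s=\lceil(1-\beta)t\rceil$. As $t\to\infty$,

$$t\log\Gamma_{s,n+1}\to\frac{(n+1)^2}{1-\beta},\qquad \frac tq\to\frac{2+2\eta}{\beta}.$$

Minimizing the resulting limit over $\beta$ gives

$$\limsup_{t\to\infty}\rho_t\le\sqrt{1+2\eta}\,\Big(n+1+\sqrt{(2+2\eta)\log(K/\delta)}\Big).\tag{16}$$

Choose $\eta=1/(2n+2L)$. Then $\log K=O(n\log(n+L+1))=o((n+\sqrt L)^2)$, and (ii) follows.

(iii) Fix $\beta\in(0,1/4)$, and take $\eta=1/(2n)$ and $s=\lceil(1-\beta)t\rceil$. For large $n$, this pair is admissible and $q\ge\beta t/4$. For $i\le n$, we have $s-i\ge(1-2\beta)(t-i)$. The inequality $\log(1+cx)\le c\log(1+x)$, valid for $c\ge1$ and $x\ge0$, gives with (3)

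$$\log\Gamma_{s,n+1}\le\frac{1+1/n}{1-2\beta}\Big(\log\Gamma_{t,n}+\frac{2n}t\Big).$$

Applied to (12), the same inequality gives

$$\log\Big(1+\frac{\rho_t^2}t\Big)\le\Big(1+\frac1n\Big)\Big(\log\Gamma_{s,n+1}+\frac{4\log(K/\delta)}{\beta t}\Big).$$

Now $\log\Gamma_{t,n}\ge n\log(1+n/t)\ge n^2/(2t)$, while $\log(K/\delta)=o(n^2)$. Hence $\log(1+\rho_t^2/t)/\log\Gamma_{t,n}\le(1+o(1))/(1-2\beta)$, uniformly in $t$. Let $\beta\to0$. The last assertion of (iii) follows from (4). ∎

**Remark III.3 (Price of colour).** For independent Gaussian noise, $t\ell_t$ converges in law to a chi-square variable with at most $n$ degrees of freedom. The radius $\sqrt n+\sqrt{2L}$ then suffices for large $t$. Unknown colour replaces $\sqrt n$ by $n$. It also lengthens the learning period: for $t\ge2n$ we have $(\rho_t^\star)^2\ge t(e^{n^2/(2t)}-1)$, which is exponential in $n$ when $t$ is proportional to $n$.

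**Remark III.4 (The Markov radius of [1]).** For independent noise, [1] proves that $\rho^2=tn/((t-n-1)\delta)$ is sufficient. Under Assumption II.1, this radius has a threshold at $n\delta=1$. If $n\delta>1$, then for every large $t$ it fails with probability arbitrarily close to one under some noise law, by Theorem III.6. If $n\delta\le c<1$ and $n$ is large enough in terms of $c$, it is valid for all large $t$, by Theorem III.7(ii).

The unfavourable law depends on the horizon, since a fixed ergodic law is eventually learned. However, the convergence in (14) is almost sure. One small $\varepsilon$ therefore causes failure, with probability close to one, at all times of any prescribed finite set where the radius is too small.

### C. Noisy State Measurements

Suppose that $f(x)=Ax$ and $g(x)=B$, and that only $\widetilde x_k=x_k+v_k$ is observed. Here $(v_k)$ is zero mean white Gaussian noise of unknown covariance, independent of $(w_k)$. The observed residuals are

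$$\widetilde w_k=\widetilde x_{k+1}-A\widetilde x_k-Bu_k=w_k+v_{k+1}-Av_k .$$

They are correlated even when $(w_k)$ is white, and for this reason [1] keeps only every second residual. Theorem III.4 allows all of them to be used.

**Theorem III.8.** Let Assumption II.1 hold, with zero mean, and let $t\ge n+4$. In (2), replace $x_t$ by $\widetilde x_t$ and $S_t$ by $\widetilde S_t=\sum_{k<t}\widetilde w_k\widetilde w_k^\top$, and take $\rho=\rho_t(n,\delta)$. Then the probability of failure, judged on the true state $x_{t+1}$, is at most $\delta$.

*Proof.* We have $x_{t+1}=A\widetilde x_t+Bu_t+\check w$, where $\check w=w_t-Av_t$. The difference $\widetilde w_t-\check w=v_{t+1}$ has mean zero and is independent of $(\check w,\widetilde S_t)$. Since $\ell(\cdot,S)$ is a supremum of affine functions,

$$\ell(\check w,\widetilde S_t)\le\mathbb E\{\ell(\widetilde w_t,\widetilde S_t)\mid\check w,\widetilde S_t\}.$$

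The sequence $(\widetilde w_k)$ is zero mean, stationary and Gaussian, so it satisfies (9). By Jensen's inequality, (9) also holds with $\ell(\check w,\widetilde S_t)$ in place of $\ell_t$. The proof of Theorem III.5 now applies. ∎

### D. Non-zero Mean Uncertainties

Suppose now that the mean $\mu_w$ is unknown. Define

$$\widehat\mu_w=\frac1t\sum_{k<t}w_k,\qquad \widehat\Sigma_w=\frac1{t-1}\sum_{k<t}(w_k-\widehat\mu_w)(w_k-\widehat\mu_w)^\top .$$

An unknown mean costs one additional dimension.

**Theorem III.9.** Let Assumption II.1 hold and let $t\ge n+5$. In (2), use this $\widehat\Sigma_w$, replace $f(x_t)$ by $f(x_t)+\widehat\mu_w$, and take $\rho=\rho_t(n+1,\delta)$. Then the filter fails at time $t$ with probability at most $\delta$.

*Proof.* Take $\xi$ independent of the noise. The sequence $(\xi,w_k-\mu_w)\in\mathbb R^{n+1}$ is zero mean, stationary and Gaussian. Its leverage $\ell'$ at time $t$ is therefore at most $\rho^2/t$ with probability at least $1-\delta$.

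For almost every realization, a single invertible matrix maps $(\xi,w_k-\mu_w)$ to $(1,w_k-\widehat\mu_w)$ for all $k\le t$. Invariance of the leverage gives

$$\ell'=\frac1t+\ell\big(w_t-\widehat\mu_w,(t-1)\widehat\Sigma_w\big).$$

Thus $\ell'\le\rho^2/t$ implies $(a^\top(w_t-\widehat\mu_w))^2\le\rho^2a^\top\widehat\Sigma_wa$ for every $a$. As in Lemma II.1, the filter does not fail. ∎

## IV. Non-Gaussian Uncertainties

For independent noise, [1] replaces Gaussianity by moment bounds and uses a regularized covariance. For coloured noise, no radius makes the filter (2) valid without joint Gaussianity, even when every single noise value is standard normal.

**Theorem IV.1.** Let $n=2$, $t\ge2$, $\rho\ge0$ and $\delta\in(0,1)$. There is a strictly stationary sequence with $w_k\sim\mathcal N(0,I)$ for every $k$, together with a system and a half-space constraint, for which (2) fails at time $t$ with probability greater than $\delta$.

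*Proof.* Choose $\lambda>1$ with $t(\lambda^2-1)>\rho^2$, and an integer $N$ with $1-t/N>\delta$. Let $\gamma\sim\mathcal N(0,I)$, and let $U$ be independent and uniform on $\{0,\dots,N-1\}$. Define $w_k$ by rotating $\gamma$ through the angle $\varepsilon\lambda^{(U+k)\bmod N}$. This sequence is strictly stationary and has standard normal marginals.

Consider the event $U+t<N$, which has probability $1-t/N$. Express $w_k$ in the basis formed by $\gamma$ and its rotation through a right angle, and divide the second coordinate by $\varepsilon\lambda^U$. As $\varepsilon\to0$, the resulting vectors converge to $b_k=(1,\lambda^k)^\top$ for $k\le t$.

Since $b_t=(1+\lambda)b_{t-1}-\lambda b_{t-2}$, we can use the system and constraint from Theorem III.6 with $\widehat w=(1+\lambda)w_{t-1}-\lambda w_{t-2}$. On the event above, (15) converges to $\sqrt{t\,b_t^\top V^{-1}b_t}$, where $V=\sum_{k<t}b_kb_k^\top$. Testing the leverage on the second coordinate gives

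$$b_t^\top V^{-1}b_t\ge\frac{\lambda^{2t}}{\sum_{k<t}\lambda^{2k}}\ge\lambda^2-1>\frac{\rho^2}t .$$

The failure probability therefore exceeds $\delta$ for small $\varepsilon$. ∎

## V. Numerical Example

Take $n=3$, the state dimension of a unicycle. The table evaluates the closed-form radii in the limit $t\to\infty$. The first two rows are the radii of [1] for independent noise. The last two bound the optimal radius for noise of arbitrary colour.

| Radius | $\delta=0.3$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Markov, $\sqrt{n/\delta}$ | 3.16 | 17.3 | 173 | 1732 |
| Chebyshev, $(n+\sqrt{2n/\delta})^{1/2}$ | 2.73 | 5.24 | 15.7 | 49.5 |
| Sufficient, (16) with $\eta=1/6$ | 10.2 | 11.1 | 12.1 | 13.0 |
| Necessary, (13) | 3.00 | 3.00 | 3.72 | 4.75 |

At $\delta=0.3$, the Chebyshev radius lies below the necessary value. Smooth noise and a suitable half-space can then make it fail with probability close to one. At $\delta=10^{-4}$ and $10^{-6}$, the new radius is smaller than both radii of [1], although it does not assume independence.

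## VI. Conclusions

We showed that a safety filter based on the empirical covariance can be made valid for every stationary Gaussian noise, with no knowledge of its correlation time. Only the radius has to change. After a learning period quadratic in $n$, the optimal squared radius is of order $n^2+\log(1/\delta)$, and the leading constant in $n$ is one.

Three questions remain open. The explicit constants are conservative in low dimension, and the asymptotic bounds differ by a factor of up to two when $\log(1/\delta)$ is comparable to $n^2$. The noise is exogenous, so model errors that depend on the controlled state are not covered. Finally, it is unknown whether joint log-concavity can replace joint Gaussianity.

## Appendix

### A. Proof of Lemma III.1

All integrals are with respect to normalized arc length on the unit circle. Put $\langle F,G\rangle=\int F\overline G|P|^2$ and $N=t-m$. Let $\Phi$ be the monic orthogonal polynomial of degree $N$ for this inner product, so that $E_t(P)=\langle\Phi,\Phi\rangle$.

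The reversed polynomial $\Phi^*(z)=z^N\overline{\Phi(1/\bar z)}$ has the same modulus as $\Phi$ on the circle and is orthogonal to $z,\dots,z^N$. Szegő's recursion [15, Sec. 1.5] states that the next monic orthogonal polynomial is $z\Phi-(c/E_t(P))\Phi^*$, where $c=\langle z\Phi,\Phi^*\rangle$. Consequently,

$$E_{t+1}(P)=E_t(P)-|c|^2/E_t(P).\tag{17}$$

*An identity for $c$.* Let $\zeta_j$ be the distinct zeros of $P$, with multiplicities $m_j$. Define

$$I_j=\int\frac{\zeta_j}{\zeta_j-z}|\Phi|^2|P|^2,\qquad I_j'=\int\frac{z\zeta_j}{\zeta_j-z}\Phi\overline{\Phi^*}|P|^2,\qquad X_j=\int\frac{\overline\Phi\,|P|^2}{z-\zeta_j}.$$

The integrands are bounded. If $\deg F\le N$, then $(F-F(\zeta_j))/(z-\zeta_j)$ is orthogonal to $\Phi$, so

$$\int\frac{F\,\overline\Phi\,|P|^2}{z-\zeta_j}=F(\zeta_j)X_j .$$

On the circle, the conjugate of $z\zeta_j/(\zeta_j-z)$ is $1/(z-\zeta_j)$. Thus $I_j=-\zeta_j\Phi(\zeta_j)X_j$ and $\overline{I_j'}=\Phi^*(\zeta_j)X_j$. Also, $\zeta_j/(\zeta_j-z)$ has real part $1/2$. Hence

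$$|I_j'|=|I_j|,\qquad \operatorname{Re}I_j=E_t(P)/2.\tag{18}$$

Since the zeros of $P$ lie on the circle, $z\Phi\overline{\Phi^*}|P|^2$ is a constant multiple of the Laurent polynomial $z^{1-t}(\Phi P)^2$ there. Applying $z\,d/dz$ to a Laurent polynomial gives a function with integral zero. Therefore

$$0=(1-t)c+2\langle z^2\Phi',\Phi^*\rangle+2\int\frac{zP'}{P}\,z\Phi\overline{\Phi^*}|P|^2 .$$

The polynomial $z^2\Phi'-Nz\Phi$ lies in the span of $z,\dots,z^N$, so the inner product equals $Nc$. Moreover, $zP'/P=m-\sum_jm_j\zeta_j/(\zeta_j-z)$. Substituting gives

$$(t+1)c=2\sum_jm_jI_j'.\tag{19}$$

*Critical configurations.* The quantity $E_t(P)$ is a ratio of Gram determinants, so it is a smooth function of the arguments of the zeros. Replace $\zeta_j$ by $e^{\mathrm i\phi}\zeta_j$, keeping its multiplicity. Because $\Phi$ is the minimizer, the derivative at $\phi=0$ can be computed with $\Phi$ held fixed. It equals $2m_j\operatorname{Re}(\mathrm iI_j)$.

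If these derivatives all vanish, then every $I_j$ is real. By (18) and (19), $|c|\le mE_t(P)/(t+1)$. By (17),

$$E_{t+1}(P)\ge\Big(1-\frac{m^2}{(t+1)^2}\Big)E_t(P)=\frac{\Gamma_{t+1,m}}{\Gamma_{t,m}}E_t(P).\tag{20}$$

Let $E_t^{\max}$ be the maximum of $E_t(P)$ over the compact set of allowed polynomials $P$. Inequality (20) holds at a maximizer. Hence $E_t^{\max}/\Gamma_{t,m}$ is nondecreasing in $t$.

*The limit.* Clearly $E_t^{\max}\ge1$, and $E_t^{\max}$ is nonincreasing by (17). For an integer $d\ge1$, consider

$$Q=\prod_j\Big(z^d-\frac1d\sum_{k<d}\zeta_j^{d-k}z^k\Big)^{m_j}.$$

It is monic of degree $dm$ and is divisible by $P$. Each of its $m$ factors is bounded by $2$ on the circle and lies at $L^2$ distance $d^{-1/2}$ from $z^d$. Telescoping gives $\|Q\|\le1+2^md^{-1/2}$, uniformly in $P$. Thus $E_t^{\max}\to1$.

Since also $\Gamma_{t,m}\to1$, the nondecreasing ratio $E_t^{\max}/\Gamma_{t,m}$ never exceeds one. This proves the inequality.

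For $P=(z-1)^m$ there is only one distinct zero, and the derivative vanishes by rotation invariance. The sum in (19) has a single term, so (20) is an equality for every $t$. Hence $E_t(P)/\Gamma_{t,m}$ is constant and equals its limit, which is one. ∎

### B. Proof of Lemma III.3

We use two forms of Nelson's hypercontractivity theorem [16, Ch. 5]:

- A polynomial $F$ of degree at most $n$ in jointly Gaussian variables satisfies $\|F\|_\alpha\le(\alpha-1)^{n/2}\|F\|_2$ for $\alpha\ge2$.
- For $1<\beta\le\alpha$, we have $\|\xi\|_\alpha\le\sqrt{(\alpha-1)/(\beta-1)}\,\|\xi\|_\beta$.

Write $J^2=\sum_iF_i^2$. Minkowski's inequality and the first form give

$$\|J\|_\alpha^2\le\sum_i\|F_i\|_\alpha^2\le(\alpha-1)^n\|J\|_2^2.\tag{21}$$

For $\beta>2$, Hölder's inequality gives $\|J\|_2\le\|J\|_1^{\vartheta}\|J\|_\beta^{1-\vartheta}$ with $\vartheta=(\beta-2)/(2\beta-2)$. Together with (21), this yields

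$$\|J\|_2\le(\beta-1)^{n\beta/(2\beta-4)}\|J\|_1 .$$

Letting $\beta\downarrow2$ gives $\|J\|_2\le e^n\|J\|_1$. Substituting into (21) proves the first claim.

The second claim is trivial for $j=0$. For $j\ge1$, apply the second form with $\beta=2j$ and $\alpha=2j(1+\eta)$, and note that

$$\frac{\alpha-1}{\beta-1}=1+\frac{2j\eta}{2j-1}\le1+2\eta .$$

This proves the second claim. ∎
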